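# Sharp identifiability conditions for plug-in age-period-cohort models of the Lee-Carter type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beutner, Reese and Urbain showed that the age-period-cohort Lee-Carter model driven by two independent random walks is identified by its first two moments if the ages $0,\dots,X$ are observed for $T>X+2$ periods. They left open whether so many periods are needed. We show that the exact condition is $T\ge2$. Two periods still suffice if the random walks are replaced by arbitrary uncorrelated processes with stationary increments, provided that there are at least three ages and no cohort loading vanishes. We then leave the latent dynamics unspecified, allow $N$ period effects that are correlated with the cohort effect, and determine exactly which parameters are identifiable. For non-vanishing cohort loadings, a parameter of this model that can be identified at all is identified from $N+2$ periods, and this number is best possible.

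**Keywords:** Identifiability; Renshaw-Haberman model; Plug-in Lee-Carter model; Cohort effect; Stationary increments; Covariance structure.

## 1 Introduction

Most stochastic mortality forecasts descend from the model of Lee and Carter (1992), in which one latent index drives the log death rates of all ages. Renshaw and Haberman (2003) added further period indices, and Renshaw and Haberman (2006) added an index for the year of birth. With both additions the model reads

$$
Y_{x,t}:=\log(m_{x,t})=\alpha_x+a_x\iota_{t-x}+b_x'\kappa_t+\epsilon_{x,t},\qquad x=0,\dots,X,\quad t=1,\dots,T. \tag{1}
$$

Here $\iota_h\in\mathbb R$ is the effect of cohort $h$, the vector $\kappa_t\in\mathbb R^N$ contains the period effects, and $a_x\in\mathbb R$ and $b_x\in\mathbb R^N$ are their loadings. For $N=1$ the loadings are often written $\beta_x^{(0)}$ and $\beta^{(1)}_x$. In a *plug-in* model, $(\iota_h)$ and $(\kappa_t)$ are stochastic processes, and the parameters of their laws are part of the parameter vector.

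The term is due to Beutner, Reese and Urbain (2017). Their Theorem 3.3 treats two independent random walks, $N=1$ and errors of constant variance. It states that the expected values and covariances of (1) determine the parameter if $\beta^{(0)}\neq\beta^{(1)}$, $X>0$ and $T>X+2$. For the ages $0$ to $100$ this asks for 103 years of data. Their Remark 3.4(iii) leaves the necessity of the bound on $T$ open. They consider other time series models only in the absence of a cohort effect.

To our knowledge this theorem has not been improved. Nielsen and Nielsen (2014), Hunt and Villegas (2015) and Hunt and Blake (2020) study identifiability when the latent effects are treated as parameters. Fung, Peters and Shevchenko (2017) estimate a state-space version of (1) with an autoregressive cohort effect, and they constrain the latent paths in order to identify it.

This paper strengthens the theorem in three ways.

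1. For random walks, $T\geq 2$ is necessary and sufficient. This holds for every $N$, and the errors may have an arbitrary unknown covariance matrix across ages (theorem 3.1).
2. The threshold remains $T=2$ if both latent processes have stationary increments with unknown autocovariances, provided that $X\ge2$ and all $a_x\ne0$ (theorem 3.4). This includes ARIMA$(p,1,q)$ processes of all orders.
3. If the latent effects have unrestricted means and an unrestricted positive definite joint covariance matrix, we characterise the identifiable parameters for all $X$, $N$ and $T$, and we derive sharp bounds on $T$ (theorems 4.1 and 4.2).

For the sufficiency part of the third result we adapt the subspace argument of blind channel identification; see Moulines et al. (1995), Abed-Meraim, Loubaton and Moulines (1997) and An, Manton and Hua (2005). What we add are the exact conditions for (1) and bounds on $T$ that do not grow with the number of ages.

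Section 2 describes how variation can be moved between the cohort and period terms. Section 3 contains the first two results. Section 4 contains the third, together with a version for age-specific error variances. A discussion follows, and the proofs are collected in the appendix.

## 2 Stochastic process view on the cohort term

Let $a=(a_0,\dots,a_X)'$, let $B$ be the matrix with rows $b_x'$, and let $\mathcal B\subset\mathbb R^{X+1}$ be its column space. The unit vectors of $\mathbb R^{X+1}$ are $e_0,\dots,e_X$. In the following two situations the latent processes can be changed without changing any realisation of (1).

1. *Geometric loadings.* Suppose that $(a_x\lambda^x)_{x=0}^X=Bv$ for some real $\lambda\ne0$. For any random variable $W$ we may replace $(\iota_h,\kappa_t)$ by $(\iota_h+W\lambda^{-h},\,\kappa_t-W\lambda^{-t}v)$. If $\lambda=1$, that is if $a=Bv$, we may also move a linear trend:
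$$
\tilde\iota_h=\iota_h+h+X,\qquad \tilde\kappa_t=\kappa_t-tv,\qquad \tilde\alpha_x=\alpha_x-(X-x)a_x. \tag{2}
$$
Exchanges of deterministic trends of this kind are known; see Hunt and Blake (2020) and Beutner et al. (2017, Remark 3.4(i)).

2. *A period effect acting on a single age.* Suppose that $e_j=Bv$ for some $j$. Then we may pass to
$$
\tilde a=(a+e_j)/2,\qquad \tilde\iota_h=2\iota_h,\qquad \tilde\kappa_t=\kappa_t-v\,\iota_{t-j}. \tag{3}
$$

We shall see that for the time series models of section 3 only (2) matters. For unrestricted dynamics both situations matter, and complex $\lambda$ must be admitted. Apart from unobserved cohorts and too short a sample, there is then no further obstruction.

## 3 Identifiability of plug-in age-period-cohort Lee-Carter models

### 3.1 Preliminaries

Throughout, $1\le N\le X$, and the errors have mean zero and are uncorrelated with the latent processes. We fix an $(X+1)\times N$ matrix $H$ of rank $N$ and normalise the loadings by

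$$
\sum_{x=0}^Xa_x=1,\qquad H'B=I_N. \tag{4}
$$

The second constraint selects one basis of $\mathcal B$. For $N=1$ and $H=(1,\dots,1)'$ it is the usual constraint $\sum_xb_x=1$, and then $a\notin\mathcal B$ means $\beta^{(0)}\ne\beta^{(1)}$. In all parameter sets below, $\alpha\in\mathbb R^{X+1}$ is free and $(a,B)$ is subject to (4) only.

Write $f_\theta(x,t)=\mathbb E_\theta(Y_{x,t})$ and $g_\theta(x,y,s,t)=\operatorname{Cov}_\theta(Y_{x,s},Y_{y,t})$. We call $\theta$ *identifiable in* $\Theta$ if $\tilde\theta\in\Theta$, $f_{\tilde\theta}=f_\theta$ and $g_{\tilde\theta}=g_\theta$ imply $\tilde\theta=\theta$. Conditions that a theorem places on $\theta$ are never assumed of $\tilde\theta$.

In this section the latent processes are

$$
\iota_h=c_0+(h+X)\mu_0+\sum_{k=1}^{h+X}\eta_k,\qquad \kappa_t=c_1+t\mu_1+\sum_{s=1}^t\omega_s. \tag{5}
$$

The drifts $\mu_0\in\mathbb R$ and $\mu_1\in\mathbb R^N$ are unknown. The sequences $(\eta_k)$ and $(\omega_s)$ are centred and uncorrelated with each other. As in Beutner et al. (2017), the starting values $c_0$ and $c_1$ are given constants.

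### 3.2 Identifiability of random walk models

Let $(\eta_k)$ be serially uncorrelated with variance $\sigma_\eta^2>0$, and let $(\omega_s)$ be serially uncorrelated with positive definite covariance matrix $Q$. Let $\operatorname{Cov}(\epsilon_{x,s},\epsilon_{y,t})=\Sigma_{xy}1_{\{s=t\}}$, where $\Sigma$ is any positive semidefinite matrix. Denote by $\Theta_{\rm rw}$ the set of all such $\theta=(\alpha,a,B,\mu_0,\mu_1,\sigma^2_\eta,Q,\Sigma)$.

**Theorem 3.1** *A parameter $\theta$ is identifiable in $\Theta_{\rm rw}$ if and only if $T\ge2$ and $a\notin\mathcal B$.*

**Remark 3.2** The parameter set of Theorem 3.3 in Beutner et al. (2017) is the subset with $N=1$, $\Sigma=\sigma_\epsilon^2I$ and $a\notin\mathcal B$. Hence their theorem holds with $T\ge2$ in place of $T>X+2$. It fails for $T=1$, because our proof of necessity changes only $\alpha$ and $\mu_1$.

### 3.3 Identifiability of models with stationary increments

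We now assume only that

$$
\operatorname{Cov}(\eta_k,\eta_l)=\gamma_{|k-l|},\qquad \operatorname{Cov}(\omega_s,\omega_t)=Q_{|s-t|},
$$

and that the covariance matrices of $(\eta_1,\dots,\eta_{X+T})$ and $(\omega_1,\dots,\omega_T)$ are positive definite. The matrices $Q_l$ are thus symmetric. For stationary increments this is no restriction if $N=1$ or if the period effects are mutually uncorrelated. The errors are uncorrelated with variance $\sigma_\epsilon^2>0$. Denote by $\Theta_{\rm si}$ the set of all such

$$
\theta=(\alpha,a,B,\mu_0,\mu_1,\gamma_0,\dots,\gamma_{X+T-1},Q_0,\dots,Q_{T-1},\sigma^2_\epsilon).
$$

In this model two ages are not enough, however long they are observed.

**Example 3.3** Let $X=N=1$ and $H=(1,1)'$. Let $(\zeta_h)$ and $(\zeta^*_t)$ be mutually uncorrelated white noises of variance one, and put

$$
\iota_h=c_0+3(\zeta_h-\zeta_{-1}),\qquad \kappa_t=c_1+\sqrt3\,(\zeta_t^*-\zeta_0^*).
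$$

Compare $a=(\frac13,\frac23)'$, $B=(1,0)'$ with $\tilde a=(\frac23,\frac13)'$, $\tilde B=(0,1)'$. Both choices give

$$
g(x,x,s,t)=4(1+1_{\{s=t\}}),\qquad g(0,1,s,t)=2(1+1_{\{s=t-1\}}),
$$

and the expected values can be matched through $\tilde\alpha$. So identifiability fails for every $T$, although $a\notin\mathcal B$.

With three ages the condition is the same as for random walks.

**Theorem 3.4** *Let $X\ge2$, and let $\theta\in\Theta_{\rm si}$ satisfy $a_x\neq0$ for all $x$. Then $\theta$ is identifiable in $\Theta_{\rm si}$ if and only if $T\ge2$ and $a\notin\mathcal B$.*

**Remark 3.5** (i) Let $N=1$, and let the two effects be ARIMA$(p,1,q)$ processes whose orders may differ and need not be known. Under the conditions of the theorem, two periods identify $\alpha$, the loadings, the drifts and $\sigma_\epsilon^2$. The ARMA coefficients are identified as soon as the autocovariances contained in $\theta$ determine them. For ARIMA$(1,1,0)$ and invertible ARIMA$(0,1,1)$ models the lags $0$ and $1$ do so. Each of the resulting four cohort models is therefore identified at $T=2$.

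(ii) Some condition on the zeros of $a$ is needed. If $a_0=0$, then $\iota_T$ does not enter (1), and $\gamma_{X+T-1}$ is not identified.

## 4 Some extensions

Cohort effects are also modelled as stationary or twice integrated processes, and they need not be uncorrelated with the period effects. We therefore drop (5). Collect the latent variables in

$$
\xi=(\iota_{1-X},\dots,\iota_T,\kappa_1',\dots,\kappa_T')'.
$$

Its covariance matrix $\Omega$ may be any positive definite matrix. Its mean $\nu$ is subject only to

$$
\sum_{h=1-X}^T\mathbb E(\iota_h)=0,\qquad \sum_{t=1}^T\mathbb E(\kappa_t)=0. \tag{6}
$$

These constraints do not restrict the realisations, and they can always be met by moving constants into $\alpha$. The errors are uncorrelated with variance $\sigma^2_\epsilon>0$. Denote by $\Theta_{\rm free}$ the set of all such $\theta=(\alpha,a,B,\nu,\Omega,\sigma_\epsilon^2)$.

For $S\ge1$ let $L_S$ be the linear map

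$$
L_S(u,w)=\big(a_xu_{t-x}+b_x'w_t\big)_{x=0,\dots,X;\ t=1,\dots,S},
$$

where $u=(u_{1-X},\dots,u_S)$ and $w=(w_1,\dots,w_S)$ with $w_t\in\mathbb R^N$. Its matrix has $(X+1)S$ rows and $X+(N+1)S$ columns. Let $\mathcal B_{\mathbb C}$ be the complex span of $\mathcal B$. We use three conditions on the loadings.

- **(R)** $T\ge2$ and $L_{T-1}$ is injective.
- **(U)** None of $e_0,\dots,e_X$ belongs to $\mathcal B$.
- **(G)** $a_0a_X\ne0$, and $(a_x\lambda^x)_{x=0}^X\notin\mathcal B_{\mathbb C}$ for all $\lambda\in\mathbb C\setminus\{0\}$.

**Theorem 4.1** *A parameter $\theta$ is identifiable in $\Theta_{\rm free}$ if and only if (R) and (U) hold.*

The next result translates this criterion into numbers of periods.

**Theorem 4.2** *Let $\theta\in\Theta_{\rm free}$, and let $n_0$ be the number of ages with $a_x=0$.*

*(a) If (U) or (G) fails, then $\theta$ is not identifiable, whatever $T$ is.*

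*(b) If (U) and (G) hold and $T\ge\min\{N+n_0+2,\,X+1\}$, then $\theta$ is identifiable.*

*(c) If $(X-N)(T-1)<X$, then no parameter is identifiable. If $(X-N)(T-1)\ge X$, then $\theta$ is identifiable whenever $(a,B)$ lies outside a closed Lebesgue null subset of the affine space (4).*

For $n_0=0$, part (b) shows that $N+2$ periods suffice. This cannot be lowered, however many ages are available.

**Example 4.3** Let $X\ge N+1$ and $a_x=1/(X+1)$. For $0\le s<1$ let $\mathcal B_s$ be spanned by the vectors $((x+s+k)^N)_{x=0}^X$, $k=1,\dots,N$. Any $n+1$ distinct translates of $x^n$ are linearly independent, so these spaces are $N$-dimensional and pairwise different. Take any $H$ for which $\mathcal B_0$ has a basis satisfying (4); for $N=1$ the usual $H$ will do. Then $\mathcal B_s$ has such a basis for all small $s$.

Condition (U) holds because a non-zero polynomial of degree at most $N$ has fewer than $X$ zeros. If $(\lambda^x)_x$ lay in the complex span of $\mathcal B_s$, taking differences of order $N+1$ would give $\lambda=1$. But $\sum_kv_k(x+s+k)^N\equiv1$ is impossible, since differentiating it gives $v=0$. So (G) holds, and $L_{N+1}$ is injective by theorems 4.1 and 4.2(b).

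On the other hand, the sequence $u_h=(N+1+s-h)^N$ satisfies $(u_{t-x})_x\in\mathcal B_s$ for $t=1,\dots,N$. Hence (R) fails for all $T\le N+1$.

For $T=N+1$ even the loadings are not identified. The range of $L_T$ lies in the space of arrays $u_{t-x}+q_t(x)$, where the $q_t$ are polynomials of degree at most $N$. A sequence $u$ that is itself such a polynomial can be absorbed in the $q_t$. This space therefore has dimension at most
$$
X+T+(N+1)T-(N+1)=X+(N+1)T,
$$
which is the rank of $L_T$. So the range of $L_T$ does not depend on $s$, and a change of $s$ can be offset by an invertible affine change of $\xi$ and a change of $\alpha$.

**Remark 4.4** (i) For $N=1$ and non-vanishing $a_x$ the result is simple. The parameter is identifiable if and only if $T\ge3$, at least two of the $b_x$ are non-zero, and $b_x/a_x$ is not of the form $c\lambda^x$.

(ii) Under (R) and (U), the proof of theorem 4.1 recovers $a$, $B$, $\sigma^2_\epsilon$, $\Omega$ and the expected increments of the latent processes without using (6). Consider any time series model with positive definite $\Omega$ whose parameters are determined by $\Omega$ and these expected increments. Its plug-in version is then identifiable at all such loadings. An example is a random walk for $\kappa$ together with a centred stationary AR(1) process for $\iota$.

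Finally we let the errors be uncorrelated with unknown age-specific variances $\sigma_x^2>0$. We call the resulting enlargement of $\Theta_{\rm free}$ the set $\Theta_{\rm het}$.

**Theorem 4.5** *Let $X\ge4N+1$, and let $\theta\in\Theta_{\rm het}$ satisfy $a_x\ne0$ for all $x$. Assume that any $2N$ of the vectors*
$$
z_x=\big(b_x'/a_x,\ -b_{x+1}'/a_{x+1}\big)'\in\mathbb R^{2N},\qquad x=0,\dots,X-1,
$$
*are linearly independent. Then $\theta$ is identifiable in $\Theta_{\rm het}$ if and only if $T\ge3$. The assumptions on the loadings hold for almost all $(a,B)$ satisfying (4).*

## 5 Discussion

A plug-in cohort model can be identified without following any cohort through the whole age range. Two periods suffice for the integrated processes of section 3. With one period effect and $X\geq2$, three periods suffice for almost all loadings even if no time series model is specified.

These results concern the map from parameters to moments. They do not say that a single mortality table with small $T$ permits consistent estimation. We have also not determined which patterns of zeros in $a$ can be admitted in theorem 3.4, and we do not claim that the bound $X\ge4N+1$ in theorem 4.5 is best possible.

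## A Appendix

In each proof of sufficiency, $\tilde\theta$ is a parameter with the same expected values and covariances as $\theta$. A tilde marks the quantities that belong to it.

### A.1 Proofs of theorems 3.1 and 3.4

The expected values are treated in the same way for both theorems. Under (5),

$$
f_\theta(x,t)=\alpha_x+a_xc_0+b_x'c_1+(X-x)a_x\mu_0+t\,(a_x\mu_0+b_x'\mu_1).
$$

If $T=1$, any change of $\mu_1$ can be absorbed in $\alpha$. If $a\in\mathcal B$, then (2) changes the drifts and preserves all moments. This proves necessity in both theorems.

Conversely, let $T\ge2$ and $a\notin\mathcal B$, and suppose that $(\tilde a,\tilde B)=(a,B)$ has been shown. The differences $f_\theta(x,2)-f_\theta(x,1)$ determine $a\mu_0+B\mu_1$. The matrix $(a,B)$ has full column rank, so $\mu_0$ and $\mu_1$ are determined, and then so is $\alpha$. It remains to show that the covariances determine all other parameters.

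**Proof of theorem 3.1** Put $A=\sigma_\eta^2aa'$ and $P=BQB'$. Then

$$
g_\theta(x,y,s,t)=A_{xy}\min\{s-x+X,\,t-y+X\}+P_{xy}\min\{s,t\}+\Sigma_{xy}1_{\{s=t\}}.
$$

For $x\ge y$ this gives

$$
\begin{aligned}
g_\theta(x,y,1,1)-g_\theta(x,y,1,2)&=\Sigma_{xy},\\
g_\theta(x,y,2,2)-g_\theta(x,y,1,1)&=A_{xy}+P_{xy},\\
g_\theta(x,y,2,1)-g_\theta(x,y,1,2)&=A_{xy}\qquad\text{if }x>y,\\
g_\theta(x,x,1,2)&=(X-x)A_{xx}+(A_{xx}+P_{xx}).
\end{aligned}
$$

Hence $\Sigma$, $A+P$ and all entries of $A$ except $A_{XX}$ are determined. So for some $\delta\in\mathbb R$,

$$
\tilde A=A-\delta e_Xe_X',\qquad \tilde P=P+\delta e_Xe_X'.
$$

Suppose that $\delta\ne0$. If $M$ is symmetric and $e_X$ is not in its range, then the kernel of $M\pm\delta e_Xe_X'$ is $\ker M\cap e_X^\perp$. This is a proper subspace of $\ker M$, so the rank increases. However, $A$ and $\tilde A$ both have rank one, and $P$ and $\tilde P$ both have rank $N$. Therefore $e_X$ is a multiple of $a$ and also lies in $\mathcal B$, which contradicts $a\notin\mathcal B$.

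Thus $\tilde A=A$ and $\tilde P=P$. With $\mathbf 1=(1,\dots,1)'$, the constraints (4) yield $\sigma_\eta^2=\mathbf 1'A\mathbf 1$, $a=A\mathbf 1/\sigma^2_\eta$, $Q=H'PH$ and $B=PHQ^{-1}$. $\square$

**Proof of theorem 3.4** We count the ages downwards and put $\bar Y_{i,t}=Y_{X-i,t}$ and $\bar a_i=a_{X-i}$. Let $Z_k=\eta_1+\dots+\eta_k$ and $v_k=\operatorname{Var}(Z_k)$. Then $v_0=0$, and for $k\geq1$ the variance $v_k$ is positive and linear in $\gamma_0,\dots,\gamma_{k-1}$. By stationarity,

$$
\operatorname{Cov}(Z_k,Z_l)=\tfrac12(v_k+v_l-v_{|k-l|}). \tag{7}
$$

The centred cohort term of $\bar Y_{i,t}$ is $\bar a_iZ_{i+t}$.

*Step 1: removing the period effects.* The centred part of $2\kappa_1-\kappa_2$ is $\omega_1-\omega_2$, and

$$
\operatorname{Cov}(\omega_1-\omega_2,\omega_1+\omega_2)=Q_0+Q_1-Q_1-Q_0=0.
$$

Therefore

$$
\operatorname{Cov}(2\bar Y_{i,1}-\bar Y_{i,2},\,\bar Y_{j,2})=\bar a_i\bar a_j\Phi_{ij}-\sigma_\epsilon^21_{\{i=j\}},\qquad \Phi_{ij}:=\operatorname{Cov}(2Z_{i+1}-Z_{i+2},\,Z_{j+2}).
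$$

Direct calculation gives

$$
\Phi_{0j}=\gamma_{j+1}-\gamma_1,\qquad \Phi_{11}=\gamma_0+2\gamma_1,\qquad \Phi_{12}=\gamma_0+\gamma_1+\gamma_2+\gamma_3. \tag{8}
$$

For $i<j$, equation (7) gives

$$
\Psi_{ij}:=\Phi_{ij}+\Phi_{ji}=v_{i+1}+v_{j+1}-v_{j-i+1}+v_{j-i}-v_{j-i-1}. \tag{9}
$$

As $\Phi_{00}=0$, the case $i=j=0$ shows that $\tilde\sigma_\epsilon^2=\sigma^2_\epsilon$. With $\rho_i=\tilde a_{X-i}/a_{X-i}$ we obtain

$$
\Phi_{ij}=\rho_i\rho_j\tilde\Phi_{ij},\qquad i,j=0,\dots,X, \tag{10}
$$

and the same relation holds for $\Psi_{ij}$.

*Step 2: $\rho_1=\rho_0$.* Put

$$
\ell_1=\gamma_0+\gamma_1,\qquad \ell_2=\gamma_0+\gamma_1-\gamma_2,\qquad \ell_3=\gamma_3-\gamma_1.
$$

By (9) we have $\Psi_{01}=2v_1$, $\Psi_{02}=v_2$ and $\Psi_{12}=v_1+v_3$. Together with (8) this yields

$$
\begin{aligned}
\tfrac12\Psi_{01}&=\gamma_0, &\qquad \tfrac12\Psi_{01}-\Phi_{01}&=\ell_2,\\
\tfrac12\Psi_{02}&=\ell_1, & \Phi_{02}&=\ell_3,\\
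\tfrac12\Psi_{12}&=3\ell_1-\ell_2, & \Phi_{12}-\tfrac12\Psi_{12}&=\ell_3-\gamma_0,\\
\Phi_{11}&=2\ell_1-\gamma_0.
\end{aligned}
$$

Applying (10) to the first two rows gives

$$
(\gamma_0,\ell_2)=\rho_0\rho_1(\tilde\gamma_0,\tilde\ell_2),\qquad (\ell_1,\ell_3)=\rho_0\rho_2(\tilde\ell_1,\tilde\ell_3).
$$

Positive definiteness implies $|\gamma_l|<\gamma_0$ for $l=1,2,3$, and likewise for $\tilde\gamma$. In particular $\gamma_0,\ell_1,\tilde\gamma_0,\tilde\ell_1$ are positive. So $p=\rho_1/\rho_0$ and $q=\rho_2/\rho_0$ are well defined and positive. Applying (10) to the last two rows and eliminating the quantities with a tilde, we find

$$
3\ell_1-\ell_2=3p\ell_1-q\ell_2,\qquad \ell_3-\gamma_0=p\ell_3-q\gamma_0,\qquad 2\ell_1-\gamma_0=\frac{2p^2}{q}\ell_1-p\gamma_0.
$$

These equations are homogeneous in $\gamma$, so for the rest of this step we may assume $\gamma_0=1$. They then read

$$
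3\ell_1(p-1)=\ell_2(q-1),\qquad q-1=\ell_3(p-1),\qquad q(p-1)=2\ell_1(p^2-q).
$$

Suppose that $p\ne1$. The second equation gives $p^2-q=(p-1)(p+1-\ell_3)$. Substituting it into the other two and dividing by $p-1$, we obtain

$$
\ell_2\ell_3=3\ell_1,\qquad (\ell_3-2\ell_1)(p-1)=2\ell_1(2-\ell_3)-1. \tag{11}
$$

By the first equation, $\ell_2$ and $\ell_3$ are non-zero and have the same sign. If both were negative, then
$$
0<-\ell_2=\gamma_2-\ell_1<1,\qquad 0<-\ell_3=\gamma_1-\gamma_3<\ell_1,
$$
and so $\ell_2\ell_3<\ell_1$, contrary to (11). Hence both are positive. Next,

$$
\tfrac92\ell_1-2\ell_2=\tfrac52+\tfrac52\gamma_1+2\gamma_2=\operatorname{Var}\big(\eta_1+\tfrac58\eta_2+\eta_3\big)+\tfrac7{64}>0.
$$

It follows that $\ell_3=3\ell_1/\ell_2>\frac43$. Since $\ell_1+\ell_3=1+\gamma_3<2$, we also have $0<\ell_1<2-\ell_3<\frac23$. Consequently $\ell_3-2\ell_1>0$ and $2\ell_1(2-\ell_3)<\frac89$. The second equation in (11) now forces $p<1$.

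This argument uses only positive definiteness and (10) for $i,j\le2$. As $\rho_0,\rho_1,\rho_2$ are non-zero, we may interchange $\gamma$ and $\tilde\gamma$, which replaces $p$ by $1/p$. So also $1/p<1$, which is impossible for $0<p<1$. We conclude that $p=1$.

*Step 3: the cohort loadings.* We show by induction on $j=1,\dots,X$ that

$$
\rho_0=\dots=\rho_j\qquad\text{and}\qquad\gamma_l=\rho_0^2\tilde\gamma_l\quad\text{for }l\le j+1. \tag{12}
$$

For $j=1$ this follows from step 2, by applying (10) to $\Psi_{01}$, $\Phi_{11}$ and $\Phi_{01}$ in turn. Let $j\ge2$ and assume (12) for $j-1$. Summing (9) gives

$$
C_j:=\sum_{i=0}^{j-1}\Psi_{ij}=(j-1)v_{j+1}+v_j+v_1>0.
$$

This is a linear function of $\gamma_0,\dots,\gamma_j$, so $C_j=\rho_0^2\tilde C_j$ by the induction hypothesis. By (10) we also have $C_j=\rho_0\rho_j\tilde C_j$. Hence $\rho_j=\rho_0$. Applying (10) to $\Phi_{0j}=\gamma_{j+1}-\gamma_1$ completes the induction.

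Thus $\tilde a=\rho_0a$, and (4) gives $\rho_0=1$. So $\tilde a=a$, and $\tilde\gamma_l=\gamma_l$ for $l\le X+1$.

*Step 4: the remaining parameters.* Let $K(s,t)=\operatorname{Cov}(\kappa_s,\kappa_t)$. This matrix is a sum of matrices $Q_l$ and is therefore symmetric. For $3\le t\le T$ the period effects consequently cancel in

$$
\operatorname{Cov}(\bar Y_{0,1},\bar Y_{X,t})-\operatorname{Cov}(\bar Y_{X,1},\bar Y_{0,t})=\bar a_0\bar a_X\big(\operatorname{Cov}(Z_1,Z_{X+t})-\operatorname{Cov}(Z_{X+1},Z_t)\big).
$$

The bracket equals $\gamma_{X+t-1}$ plus a linear combination of autocovariances at smaller lags. By induction on $t$, all $\gamma_l$ are determined.

Subtracting the cohort and error terms from $g_\theta$ leaves $BK(s,t)B'=\tilde B\tilde K(s,t)\tilde B'$. Multiplying by $H'$ on the left and $H$ on the right gives $\tilde K=K$, and hence $\tilde Q_l=Q_l$ for all $l$. Multiplying the case $s=t=1$ by $H$ on the right gives $BQ_0=\tilde BQ_0$, so $\tilde B=B$. $\square$

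### A.2 Unrestricted plug-in model and proofs of theorems 4.1 and 4.2

The covariance matrix of the observations is $L_T\Omega L_T'+\sigma_\epsilon^2I$. If $L_S$ is injective, then so is $L_{S+1}$, as one sees by considering the first $S$ and the last $S$ periods. With $(\Delta u)_h=u_{h+1}-u_h$ and $(\Delta w)_t=w_{t+1}-w_t$ we have

$$
L_T(u,w)_{x,t+1}-L_T(u,w)_{x,t}=L_{T-1}(\Delta u,\Delta w)_{x,t}. \tag{13}
$$

**Proof of theorem 4.1** We begin with necessity. If $T=1$, the mean $\nu$ can be varied within (6) because $X\geq1$, and the change can be absorbed in $\alpha$.

Let $T\ge2$ and suppose that $L_{T-1}$ is not injective. Choose $(u,w)$ with $\sum_hu_h=0$ and $\sum_tw_t=0$ such that $(\Delta u,\Delta w)$ is a non-zero element of its kernel. By (13), $L_T(u,w)_{x,t}$ does not depend on $t$. So adding $(u,w)$ to $\nu$ can again be offset by a change of $\alpha$.

If (U) fails, apply (3) and restore (6) by moving a constant into $\alpha$. This is an invertible affine transformation of $\xi$, so $\tilde\Omega$ is positive definite. It differs from $\Omega$ because $\tilde\iota=2\iota$.

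Now assume (R) and (U). Steps 1 to 3 follow the pattern of the subspace method cited in the introduction.

*Step 1: the range of $L_T$.* Counting the rows and columns of $L_{T-1}$ gives

$$
(X-N)(T-1)\ge X. \tag{14}
$$

Hence $(X-N)T>X$, so $L_T$ and $\tilde L_T$ have more rows than columns. Both $\sigma_\epsilon^2$ and $\tilde\sigma^2_\epsilon$ therefore equal the smallest eigenvalue of the covariance matrix of the observations. It follows that

$$
L_T\Omega L_T'=\tilde L_T\tilde\Omega\tilde L_T'. \tag{15}
$$

As $\Omega$ and $\tilde\Omega$ are positive definite, $L_T$ and $\tilde L_T$ have the same range $V$.

*Step 2: extension to all periods.* Let $(y_t)_{t\in\mathbb Z}$ be a sequence in $\mathbb R^{X+1}$ such that every block of $T$ consecutive terms belongs to $V$. On each block we can write

$$
y_{x,t}=a_xu_{t-x}+b_x'w_t. \tag{16}
$$

Two successive blocks overlap in $T-1$ periods. The variables $u_h$ and $w_t$ that they share are exactly those occurring in the overlap. By (R) the two representations agree on these variables. Each variable occurs in a run of successive blocks, so there are sequences $(u_h)_{h\in\mathbb Z}$ and $(w_t)_{t\in\mathbb Z}$ for which (16) holds for all $t$.

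Suppose in addition that $y_t=0$ for $t<0$ and for $t>k$. Applying (R) to blocks of $T-1$ periods within these two ranges shows that

$$
u_h=0\qquad\text{for }h\le-1\text{ and for }h\ge k+1-X. \tag{17}
$$

*Step 3: the loadings.* Let $y_0$ be a column of $\tilde B$, and let $y_t=0$ for $t\ne0$. Under $\tilde\theta$ this sequence is produced by a single non-zero period effect, so all its blocks lie in $V$. By (17) with $k=0$, and since $X\ge1$, we have $u=0$. Hence $y_0=Bw_0$. Thus $\tilde B=BM$ for some matrix $M$, and (4) gives $M=I_N$.

Next let $y_t=\tilde a_te_t$ for $0\le t\le X$, and let $y_t=0$ otherwise. Under $\tilde\theta$ this sequence is produced by the cohort $h=0$ alone, so its blocks also lie in $V$. By (17) with $k=X$, only $u_0$ can be non-zero. Equation (16) becomes

$$
(\tilde a_t-u_0a_t)\,e_t=Bw_t,\qquad t=0,\dots,X.
$$

Condition (U) gives $\tilde a=u_0a$, and (4) gives $\tilde a=a$.

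*Step 4: the remaining parameters.* Now $\tilde L_T=L_T$, and this map is injective. So (15) yields $\tilde\Omega=\Omega$. By (13) and (R), the differences $f_\theta(x,t+1)-f_\theta(x,t)$ determine the expected increments of $\iota$ and $\kappa$. Then (6) determines $\nu$, and $f_\theta$ determines $\alpha$. $\square$

**Proof of theorem 4.2** For $S\ge0$ define

$$
\mathcal K_S=\big\{(u_{1-X},\dots,u_S)\in\mathbb C^{X+S}:\ (a_xu_{t-x})_{x=0}^X\in\mathcal B_{\mathbb C}\ \text{ for }t=1,\dots,S\big\}.
$$

The matrix $L_S$ is real and $B$ has full column rank. Hence, for $S\ge1$, the map $L_S$ is injective if and only if $\mathcal K_S=\{0\}$.

(a) If (U) fails, theorem 4.1 applies. If $a_0=0$, then $u_S$ is unrestricted, and if $a_X=0$, then $u_{1-X}$ is unrestricted. If $(a_x\lambda^x)_x\in\mathcal B_{\mathbb C}$, then $(\lambda^{-h})_h\in\mathcal K_S$. So whenever (G) fails, (R) fails for every $T$.

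(b) We use an eigenvector argument of the kind behind the observability test of Hautus (1969). Define $\pi,\tau:\mathcal K_{S+1}\to\mathcal K_S$ by $(\pi u)_h=u_h$ and $(\tau u)_h=u_{h+1}$ for $h=1-X,\dots,S$. If $\pi u=0$, the condition at $t=S+1$ reads $a_0u_{S+1}e_0\in\mathcal B_{\mathbb C}$. By (G) and (U) this gives $u=0$. So $\pi$ is injective and $\dim\mathcal K_{S+1}\le\dim\mathcal K_S$.

Suppose that the two dimensions are equal and positive. Then $\pi$ is bijective, and $\pi^{-1}\tau$ has an eigenvector $u\in\mathcal K_{S+1}$ with some eigenvalue $r\in\mathbb C$. Thus $u_{h+1}=ru_h$ for $h=1-X,\dots,S$, and $u_{1-X}\ne0$. Consider the condition at $t=1$.

- If $r=0$, it reads $a_Xu_{1-X}e_X\in\mathcal B_{\mathbb C}$. As $a_X\neq0$, this contradicts (U).
- If $r\ne0$, it gives $(a_xr^{-x})_x\in\mathcal B_{\mathbb C}$, which contradicts (G).

Hence $\dim\mathcal K_S$ decreases strictly until it reaches zero.

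We have $\dim\mathcal K_0=X$. Moreover, the map $u\mapsto(a_xu_{1-x})_x$ sends $\mathcal K_1$ into $\mathcal B_{\mathbb C}$ and has a kernel of dimension $n_0$, so $\dim\mathcal K_1\le N+n_0$. Therefore $\mathcal K_S=\{0\}$ for $S\ge\min\{X,N+n_0+1\}$. Theorem 4.1 gives the claim.

(c) Condition (R) implies (14), which proves the first statement. Now assume (14). Conditions (R) and (U) hold exactly where the polynomial

$$
F(a,B)=\det(L_{T-1}'L_{T-1})\prod_{x=0}^X\det\big((B,e_x)'(B,e_x)\big)
$$

is non-zero. We first ignore (4) and show that no factor vanishes identically. For the factors in the product this is clear from $N\le X$.

For the first factor, (14) allows us to choose ages $0=x_0<x_1<\dots<x_{X-N}=X$ with gaps of at most $T-1$. Let all $a_x=1$, and let the columns of $B$ be the unit vectors of the other $N$ ages. If $L_{T-1}(u,w)=0$, then $u_{t-x_k}=0$ for all $k$ and for $t=1,\dots,T-1$. These indices cover $1-X,\dots,T-1$. So $u=0$, and then $w=0$.

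Consequently there is a point at which $F$, $\sum_xa_x$ and $\det(H'B)$ are all non-zero. Rescaling $a$ and replacing $B$ by $B(H'B)^{-1}$ preserves (R) and (U) and produces (4). So $F$ does not vanish identically on the affine space (4), and its zero set there is closed and has measure zero. $\square$

### A.3 Age-specific error variances and proof of theorem 4.5

The argument is a local variant of the row deletion idea of Anderson and Rubin (1956). Their condition cannot be used directly, because the oldest and the youngest cohort each enter only one observation.

**Proof of theorem 4.5** For $T\le2$, inequality (14) fails and hence so does (R). The corresponding constructions in the proof of theorem 4.1 do not involve the errors, so $\theta$ is not identifiable.

Let $T\ge3$. Every array $y=L_S(u,w)$ satisfies

$$
y_{x,t}/a_x-y_{x+1,t+1}/a_{x+1}=z_x'(w_t',w_{t+1}')'. \tag{18}
$$

So $L_2(u,w)=0$ implies $w=0$ and then $u=0$, which gives (R). If $Bv=e_j$, then $(v',0')'$ is orthogonal to at least $X-1\ge2N$ of the $z_x$. This would force $v=0$, so (U) holds. It is therefore enough to prove that $\tilde\sigma_x^2=\sigma_x^2$ for all $x$. Then (15) holds, and the proof of theorem 4.1 applies from there.

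For this purpose we keep only the first three periods. Write $L=L_3$, and let $\Omega$ denote the corresponding positive definite submatrix. Equality of the covariances gives

$$
L\Omega L'-\tilde L\tilde\Omega\tilde L'=D,
$$

where $D$ is diagonal with entry $\tilde\sigma_x^2-\sigma_x^2$ at the cell $(x,t)$. Choose $J\subset\{0,\dots,X-2\}$ with $2N+1$ elements, and put

$$
\mathcal S=\{(x,1),\,(x+1,2):x\in J\}.
$$

These $4N+2$ cells involve only $2N+1$ cohort effects and $2N$ period effects. Hence there is a vector $\phi\neq0$ supported on $\mathcal S$ with $\tilde L'\phi=0$. Put $(u,w)=\Omega L'\phi$. Then $L(u,w)=D\phi$, and this array vanishes outside $\mathcal S$.

For each of $t=1,2$, there are $X-2N-1\ge2N$ values of $x$ for which neither $(x,t)$ nor $(x+1,t+1)$ lies in $\mathcal S$. So (18) gives $w=0$. Every cohort has a cell outside $\mathcal S$; for the cohort of $(x,1)$ with $x\in J$, one such cell is $(x+2,3)$. Hence $u=0$ as well. We conclude that $D\phi=0$ and $L'\phi=0$.

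The cohort coordinates of $L'\phi=0$ say that
$$
a_x\phi_{x,1}=-a_{x+1}\phi_{x+1,2}=:\psi_x,\qquad x\in J.
$$
The period coordinates then say that $\sum_{x\in J}\psi_xz_x=0$. The $\psi_x$ are not all zero, and any $2N$ of the $z_x$ are linearly independent. So all $\psi_x$ are non-zero, and $\phi$ is non-zero at every cell of $\mathcal S$. Now $D\phi=0$ gives $\tilde\sigma^2_x=\sigma_x^2$ and $\tilde\sigma^2_{x+1}=\sigma_{x+1}^2$ for all $x\in J$.

Varying $J$ covers the ages $0,\dots,X-1$. The reflection $(x,t)\mapsto(X-x,4-t)$ preserves the form of the model and the assumptions, and it covers the age $X$.

It remains to prove the last assertion. After clearing denominators, the assumptions say that finitely many polynomials in $(a,B)$ are non-zero. The assumptions are unaffected by rescaling $a$ or changing the basis of $\mathcal B$. As in the proof of theorem 4.2(c), one example without the constraints (4) therefore suffices.

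Take $a_x=1$ and $b_x=(\lambda_{2k-1}^x+\lambda_{2k}^x)_{k=1}^N$ with distinct $\lambda_1,\dots,\lambda_{2N}>0$. Then $z_x$ is the image of $(\lambda_1^x,\dots,\lambda_{2N}^x)'$ under a fixed invertible matrix. Any $2N$ of these vectors are linearly independent, because by Descartes' rule of signs a non-zero polynomial with at most $2N$ terms has fewer than $2N$ positive zeros. $\square$

## References

Abed-Meraim, K., Loubaton, P. and Moulines, E. (1997). A subspace algorithm for certain blind identification problems. *IEEE Transactions on Information Theory* 43, 499–511.

An, S., Manton, J. H. and Hua, Y. (2005). A sequential subspace method for blind identification of general FIR MIMO channels. *IEEE Transactions on Signal Processing* 53, 3906–3910.

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability* 5, 111–150.

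Beutner, E., Reese, S. and Urbain, J.-P. (2017). Identifiability issues of age-period and age-period-cohort models of the Lee-Carter type. *Insurance: Mathematics and Economics* 75, 117–125. Theorem and remark numbers refer to arXiv:1612.04091.

Fung, M. C., Peters, G. W. and Shevchenko, P. V. (2017). Cohort effects in mortality modelling: a Bayesian state-space approach. arXiv:1703.08282.

Hautus, M. L. J. (1969). Controllability and observability conditions of linear autonomous systems. *Indagationes Mathematicae* 31, 443–448.

Hunt, A. and Blake, D. (2020). Identifiability in age/period/cohort mortality models. *Annals of Actuarial Science* 14, 500–536.

Hunt, A. and Villegas, A. M. (2015). Robustness and convergence in the Lee-Carter model with cohort effects. *Insurance: Mathematics and Economics* 64, 186–202.

Lee, R. D. and Carter, L. R. (1992). Modeling and forecasting U.S. mortality. *Journal of the American Statistical Association* 87, 659–671.

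Moulines, E., Duhamel, P., Cardoso, J.-F. and Mayrargue, S. (1995). Subspace methods for the blind identification of multichannel FIR filters. *IEEE Transactions on Signal Processing* 43, 516–525.

Nielsen, B. and Nielsen, J. P. (2014). Identification and forecasting in mortality models. *The Scientific World Journal* 2014, 347043.

Renshaw, A. E. and Haberman, S. (2003). Lee-Carter mortality forecasting with age-specific enhancement. *Insurance: Mathematics and Economics* 33, 255–272.

Renshaw, A. E. and Haberman, S. (2006). A cohort-based extension to the Lee-Carter model for mortality reduction factors. *Insurance: Mathematics and Economics* 38, 556–570.
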